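# The Price of Dropping All Three Usual Assumptions in PAC-Bayes Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical PAC-Bayes bounds assume a data-free prior, a bounded loss and independent data. Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020) observed that these assumptions serve only to control one exponential moment. We ask whether they can be dropped together. We replace them by an empirical Gibbs prior, a nonnegative loss with a bounded $p$-th moment, and $m$-dependent data.

Any two of these replacements cost only a constant factor. All three together create a new term that is polynomial in the inverse confidence level. It is present even for sliding windows of length two over an i.i.d. sequence. We determine it up to constants, with matching upper and lower bounds. The term is negligible at ordinary confidence levels, but it makes the exponential moment exponentially large. Our upper bound therefore uses a different method, a recursion over partially trained priors.

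## 1 Introduction

A learner observes a sample $S=(Z_1,\dots,Z_n)$ whose entries have a common marginal law, and returns a distribution $Q_S$ on a hypothesis space $\mathcal H$. Thus $Q$ is a stochastic kernel. For a loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$, put
$$L(h)=\mathbb E\,\ell(h,Z_1),\qquad \hat L_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad \Delta_S=L-\hat L_S .$$
We write $\rho[f]=\int f\,d\rho$ and seek upper bounds on the generalization gap $Q_S[\Delta_S]$.

**The empirical Gibbs prior.** Given a probability measure $\mu$ on $\mathcal H$ and $\gamma\ge0$, let
$$Q^0_S(dh)\propto e^{-\gamma\hat L_S(h)}\mu(dh),\qquad \mathrm{KL}_S=\mathrm{KL}(Q_S\Vert Q^0_S).$$
This prior is data-free when $\gamma=0$.

Rivasplata et al. (2020) showed that for convex $F$, with probability at least $1-\delta$,
$$F(Q_S[L],Q_S[\hat L_S])\le \mathrm{KL}_S+\log(\xi/\delta),\qquad \xi=\mathbb E\,Q^0_S\big[e^{F(L,\hat L_S)}\big]. \tag{1}$$
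This holds for any prior kernel, loss and data law. The three "usual assumptions" enter only when one bounds $\xi$. They are **(a)** a data-free prior, **(b)** a bounded loss and **(c)** independent data.

Each has been relaxed. For the Gibbs prior under (b) and (c), the same paper gives $\log\xi=O(1+\gamma/\sqrt n)$ when $F(x,y)=\sqrt n(x-y)$. Maurer (2024) sharpened this and extended it to sub-Gaussian losses. Under (a) and (c), a bounded second moment can replace (b) (Rivasplata et al., 2020, Appendix E). Under (a) and (b), finite-range dependence only reduces $n$ to an effective sample size $N$ (Ralaivola et al., 2010). All of these results point to a bound of the form
$$Q_S[\Delta_S]\le C\left(\sqrt{\frac{\mathrm{KL}_S+\log(1/\delta)}{N}}+\frac\gamma N\right). \tag{2}$$

Does (2) survive when all three relaxations are made at once? We show that it does not, and we find the bound that replaces it.

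## 2 Our Contributions

Throughout, $p\ge2$, $\delta\in(0,1/2]$, and
$$\sup_{h}\mathbb E\,\ell(h,Z_1)^p\le1. \tag{3}$$
If the supremum is $\sigma^p$, apply the results to $\ell/\sigma$ and $\gamma\sigma$.

The sample is *$m$-dependent* if $(Z_i)_{i\le j}$ and $(Z_i)_{i>j+m}$ are independent for every $j$. We take $1\le m\le n$ and set $N=\lceil n/m\rceil$. Independent samples are treated with $m=1$. The letters $c,C,\delta_0$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

### 2.1 PAC-Bayes bounds without two, and without three, of the assumptions

**Theorem 1 (any two).** *Assume (3) and let the sample be $m$-dependent. Suppose that at least one of the following holds:*

- *(a) $\gamma=0$;*
- *(b) $\ell\le1$;*
- *(c) the $Z_i$ are independent.*

*Then for every kernel $Q$, inequality (2) holds with probability at least $1-\delta$.*

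The first two cases combine known arguments. The third is the simplest instance of the method in Section 3. Our main result keeps none of the three assumptions.

**Theorem 2 (all three).** *Assume (3), let the sample be $m$-dependent, and let $\gamma\ge1$. For every kernel $Q$, with probability at least $1-\delta$,*
$$Q_S[\Delta_S]\le C_p\left(\sqrt{\frac{\mathrm{KL}_S+\log(1/\delta)}{N}}+\frac\gamma N+T\right),\qquad T=\frac{\gamma}{N^2}\cdot\frac{(N/\delta)^{1/p}}{\log(N/\delta)} .$$

The proof is in Appendix B. If $\delta\ge N^{1-p}$, then $T=O(\gamma/N)$. So (2) remains valid, with a constant depending on $p$, down to polynomially small $\delta$.

### 2.2 A matching lower bound

**Theorem 3.** *Let $n\ge4$, $1\le\gamma\le n$ and $\delta\le\delta_0$, and take $N=n$.*

*(i) If $T\ge90/n$, there is a finite learning problem satisfying (3), with $Z_i=(U_{i-1},U_i)$ for i.i.d. $U_0,\dots,U_n$, in which*
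$$Q^0_S[\Delta_S]\ge\min\{1,T\}/720$$
*with probability greater than $\delta$.*

*(ii) For every $\kappa\ge0$ there are a stationary 1-dependent problem satisfying (3) and a kernel with $\mathrm{KL}_S\le\kappa$ such that, with probability greater than $\delta$,*
$$Q_S[\Delta_S]\ge c\min\left\{1,\ \sqrt{\frac{\kappa+\log(1/\delta)}{n}}+\frac\gamma n+T\right\}.$$

The gap never exceeds 1, so Theorem 2 is sharp up to $C_p$, including the logarithm in the denominator of $T$. Repeating each observation $j$ times gives a $(2j-1)$-dependent sample with the same empirical loss. Hence the dependence on $m$ is sharp as well.

The mechanism is a cascade. With probability about $\delta$, one observation gives almost every hypothesis a loss of order $(n/\delta)^{1/p}$. This lowers their log-weights by $K\asymp(\gamma/n)(n/\delta)^{1/p}$. Consecutive windows overlap, so the next observation can be an outlier for almost all the survivors, and so on. Each step uses about $\log(n/\delta)$ of the budget $K$. The prior ends up memorizing about $K/\log(n/\delta)\asymp nT$ observations.

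The same example shows that the exponential moment no longer describes the problem.

**Corollary 4 (exponential moment).** *Consider 1-dependent data satisfying (3), and first let $F(x,y)=\sqrt n(x-y)$.*

*(i) In each case of Theorem 1, $\log\xi\le C(1+\gamma/\sqrt n)$.*

*(ii) For $n\ge C_p$ and $1\le\gamma\le n$, there is a problem with $\log\xi\ge c\sqrt n$. This is the order of the trivial bound $\log\xi\le\sqrt n$.*

*(iii) In that problem, let $F(x,y)=\phi(x-y)$ for any convex nondecreasing $\phi$ with $\phi(0)=0$. Then (1) does not exclude a gap of $c_p/\log n$, even when $\mathrm{KL}_S=0$.*

By comparison, for $Q=Q^0$, $\gamma=\sqrt n$ and fixed $\delta$, Theorem 2 bounds the gap in that problem by $O(n^{-1/2})$. Theorem 3 and Corollary 4 are proved in Appendix C.

### 2.3 A bound for martingale data

Another standard relaxation of (c) asks only that, for every $h$ and $i$,
$$\mathbb E[\ell(h,Z_i)\mid Z_{<i}]=L(h),\qquad \mathbb E[\ell(h,Z_i)^2\mid Z_{<i}]\le1. \tag{4}$$
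Here the marginal laws may differ. The usual data-free bounds carry over to this setting unchanged. The Gibbs prior, however, becomes much more expensive.

**Theorem 5.** *Under (4), for every kernel $Q$, with probability at least $1-\delta$,*
$$Q_S[\Delta_S]\le C\left(\sqrt{\frac{\mathrm{KL}_S+\log(1/\delta)+\gamma/\sqrt{n\delta}}{n}}+\frac\gamma n\right).$$
*Conversely, let $n$ be even, $\sqrt n\le\gamma\le n$ and $\delta\le\delta_0$. Then some problem satisfying (4) has $Q^0_S[\Delta_S]\ge c\min\{1,\gamma^{1/2}n^{-3/4}\delta^{-1/4}\}$ with probability greater than $\delta$.*

The proof is in Appendix D. For $p=2$ and $\gamma=\sqrt n$, the worst-case gap of the Gibbs learner $Q=Q^0$ at confidence $1-\delta$ therefore has the following order, capped at 1.

| Data | Worst-case gap |
|---|---|
| independent | $\sqrt{\log(1/\delta)/n}$ |
| 1-dependent | $\sqrt{\log(1/\delta)/n}+1/\big(n\sqrt\delta\,\log(n/\delta)\big)$ |
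| martingale | $\delta^{-1/4}/\sqrt n$ |

## 3 Our PAC-Bayes inequality for partially trained priors

**Blocks.** Split the sample into $N$ consecutive blocks of length $m$, the last possibly shorter. Let $\ell_i(h)$ be the total loss of $h$ on block $i$, divided by $m$. Then $\mathbb E\,\ell_i(h)^p\le1$, and the blocks are 1-dependent. For $I\subseteq[N]=\{1,\dots,N\}$ put
$$X_i=\mathbb E\ell_i-\ell_i\le1,\qquad X_I=\sum_{i\in I}X_i,\qquad \eta=\frac{\gamma m}n,\qquad A=N\eta^2 .$$
We have $\Delta_S=(m/n)X_{[N]}$ and $1/N\le m/n\le2/N$. Since $\Delta_S\le1$, all our upper bounds are trivial when $\eta>1$. We assume $\eta\le1$.

Let $\mathcal F_I$ be the sigma-algebra generated by the blocks in $I$. Let $\partial I$ be the set of indices in $[N]\setminus I$ adjacent to $I$, and let $I^+=I\cup\partial I$. The family of blocks outside $I^+$ is independent of $\mathcal F_I$.

**Partially trained priors.** Let $\pi(dh)\propto e^{-\gamma L(h)}\mu(dh)$, and define
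$$W_I=\pi[e^{\eta X_I}],\qquad \pi_I(dh)=e^{\eta X_I(h)}\pi(dh)/W_I .$$
The measure $\pi_I$ uses the observed losses on $I$ and the expected losses elsewhere. It is $\mathcal F_I$-measurable, and $\pi_{[N]}=Q_S^0$. By Jensen's inequality,
$$\log(W_I/W_J)\le-\eta\,\pi_I[X_{J\setminus I}]\qquad\text{for }I\subseteq J. \tag{5}$$
Finally, let $o_i=(\eta\ell_i-1)_+$ be the outlying part of the loss. It satisfies $o_i\le\eta^2\ell_i^2/4$.

**Lemma 6 (basic inequality).** *Fix $I\subseteq[N]$, $D>0$ and a kernel $Q$.*

*(i) Given $\mathcal F_I$, with probability at least $1-2e^{-D}$,*
$$Q_S[X_{[N]}]\le|I^+|+8N\eta+\sqrt{8N\big(\mathrm{KL}_S+D+|\partial I|+\log_+(W_I/W_{[N]})\big)} .$$

*(ii) Given $\mathcal F_I$, with probability at least $1-e^{-D}$,*
$$\log(W_I/W_{[N]})\le3A+D+|\partial I|+\sum_{a\notin I}\pi_I[o_a].$$

*Proof.* Let $J=[N]\setminus I^+$.

(i) Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb Ee^{tX_i(h)}\le e^{t^2/2}$ for $t\ge0$. Separating odd and even indices by Cauchy–Schwarz gives $\mathbb Ee^{tX_J(h)}\le e^{Nt^2}$. Thus $\mathbb P(X_J(h)\ge x)\le e^{-x^2/(4N)}$ for $x\ge0$, and integration gives
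$$\mathbb E\exp\big(X_J(h)_+^2/(8N)\big)\le2 .$$
The blocks in $J$ are independent of $\mathcal F_I$. By Markov's inequality, $\pi_I[\exp((X_J)_+^2/(8N))]\le e^D$ with the stated conditional probability.

Work on this event. We may assume $\mathrm{KL}_S<\infty$ and $Q_S[X_{[N]}]>-\infty$, so each $X_i$ is $Q_S$-integrable. Put $x=(Q_S[X_J])_+$. Change of measure and Jensen's inequality give
$$\begin{aligned}
\frac{x^2}{8N}&\le \mathrm{KL}(Q_S\Vert\pi_I)+D\\
&=\mathrm{KL}_S+\eta\,Q_S[X_{[N]\setminus I}]+\log(W_I/W_{[N]})+D\\
&\le\eta x+\mathrm{KL}_S+|\partial I|+\log_+(W_I/W_{[N]})+D .
\end{aligned}$$
Solve for $x$ and use $Q_S[X_{[N]}]\le|I^+|+x$.

(ii) Let $u_i=\min\{\eta\ell_i,1\}$ and $v_i=u_i-\eta\mathbb E\ell_i\le1$, so that $-\eta X_i=v_i+o_i$. Since $e^{2u}\le1+2u+5u^2$ on $[0,1]$, we have $\mathbb Ee^{2v_i(h)}\le e^{5\eta^2}$. The odd-even split gives $\mathbb E\exp(\sum_{i\in J}v_i(h))\le e^{3A}$. By Jensen's and Markov's inequalities, $\sum_{i\in J}\pi_I[v_i]\le3A+D$ with the stated conditional probability. Now apply (5) to the pair $I\subseteq[N]$. ∎

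The only heavy-tailed quantity left is $\sum_a\pi_I[o_a]$. When it is large, we add one of the responsible blocks to $I$ and start again. The next lemma is one step of this recursion.

From now on, $D=\log(7/\delta)$ and $k=\lceil D\rceil$. We assume $k\le N$, since otherwise (2) is trivial. For $b\ge0$, let
$$\mathcal E_b=\Big\{Q_S[X_{[N]}]>b+2k+8N\eta+\sqrt{8N(\mathrm{KL}_S+7A+2D+4k)}\Big\}.$$
Outside $\mathcal E_b$, inequality (2) holds with $2b/N$ added to its right side. For $\eta>0$ and $a\notin I$, define the $\mathcal F_{I\cup\{a\}}$-measurable weight
$$\omega_{I,a}=\pi_I[o_a]/(4A).$$

**Lemma 7.** *Let $I$ be a union of at most $k$ intervals, with $|I|\le b$. There is an event $\mathcal B_I$ with $\mathbb P(\mathcal B_I\mid\mathcal F_I)\le3e^{-D}$ such that $\sum_{a\notin I}\omega_{I,a}\ge1$ on $\mathcal E_b\setminus\mathcal B_I$.*

*Proof.* Let $\mathcal B_I$ be the event that one of the inequalities of Lemma 6 fails. We have $|\partial I|\le2k$. If both inequalities hold and $\sum_a\pi_I[o_a]\le4A$, then $\mathcal E_b$ does not occur. ∎

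*Proof of Theorem 1.* In cases (a) and (b) every $o_i$ vanishes, so Lemma 6 with $I=\varnothing$ suffices.

In case (c), assume $\eta>0$. Independence gives $\sum_a\mathbb E[\omega_{I,a}\mid\mathcal F_I]\le1/16$. Let $r_s$ be the largest essential supremum of $\mathbb P(\mathcal E_k\mid\mathcal F_I)$ over sets of size $s$. For $|I|=s<k$, Lemma 7 gives
$$\mathbb P(\mathcal E_k\mid\mathcal F_I)\le3e^{-D}+\sum_{a\notin I}\mathbb E\big[\omega_{I,a}\,\mathbb P(\mathcal E_k\mid\mathcal F_{I\cup\{a\}})\,\big|\,\mathcal F_I\big]\le3e^{-D}+\frac{r_{s+1}}{16}.$$
Since $r_k\le1$, we get $\mathbb P(\mathcal E_k)=r_0\le4e^{-D}+16^{-k}\le\delta$. The added term $2k/N\le2\sqrt{k/N}$ is absorbed in (2). ∎

With dependent data this argument breaks at $a\in\partial I$. There $\pi_I$ is correlated with block $a$, and (3) no longer controls the weight. Appendix B enlarges $I$ until its boundary is harmless, and shows that the total enlargement accounts for $T$.

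## 4 Additional discussion and related literature

The closest results on the Gibbs prior are those of Rivasplata et al. (2020) and Maurer (2024). Both assume independent data, with bounded and sub-Gaussian losses respectively. In his setting Maurer has better constants than ours. Also for independent data, Dziugaite and Roy (2018) obtain data-dependent priors through differential privacy, and Maurer (2025) treats the Gibbs learner at low temperatures.

With data-free priors, heavy tails and dependence have been combined by Alquier and Guedj (2018), using $f$-divergences, and by Haddouche and Guedj (2023), using supermartingales. Further bounds for dependent data appear in Seldin et al. (2012), Abélès et al. (2024), and Banerjee and Alquier (2026). We know of no earlier PAC-Bayes bound for the Gibbs prior with both heavy tails and dependent data, nor of a lower bound showing that the three relaxations interact.

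Several ingredients of the proofs are borrowed.

- Comparing $Q^0_S$ with $\pi$ and solving for the gap is the localization argument of Catoni (2007) and Lever et al. (2013).
- The odd-even split is the simplest case of the colouring method used by Ralaivola et al. (2010).
- Training a prior on $I$ and testing it elsewhere follows Ambroladze et al. (2007). Letting the data choose $I$ is in the spirit of sample compression (Littlestone and Warmuth, 1986).
- Fixing coordinates until the others behave typically was suggested by the arguments of Unruh (2007) and Göös et al. (2016).
- Bounding a normalizing constant by Jensen's and Chebyshev's inequalities, as in Appendix D, is standard in posterior contraction (Ghosal et al., 2000).

The new elements are the cascade example and the boundary analysis of Appendix B that matches it.

Theorem 2 also covers stationary Markov chains whose transition kernel satisfies $P(z,\cdot)\ge\alpha\nu$ for a probability measure $\nu$. Such a chain can be driven by i.i.d. innovations, each of which resets it with probability $\alpha$. Recompute each $Z_i$ from its last $m$ innovations, starting from a fresh stationary draw. This gives an $m$-dependent sample with the same marginals, which differs from $S$ with probability at most $ne^{-\alpha m}$. So the theorem holds with $m=\lceil\alpha^{-1}\log(n/\delta)\rceil$ and confidence $1-2\delta$, provided $m\le n$.

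Our bounds are one-sided, they need a moment bound uniform in $h$, and their constants are not optimized. We have not determined the sharp price under weaker notions of dependence, such as a spectral gap alone.

## A Conventions and standard inequalities

All spaces are standard Borel and the loss is jointly measurable. Conditional statements hold almost surely. An interval is a set of consecutive integers. We use three standard facts.

**Change of measure.** For probability measures $\rho,\nu$ and measurable $f\ge0$, we have $\rho[f]\le\mathrm{KL}(\rho\Vert\nu)+\log\nu[e^f]$.

**Maximal Fuk–Nagaev inequality.** Let $Y_1,Y_2,\dots$ be at most $N$ independent centred variables with $\mathbb EY_i^2\le1$ and $\mathbb E|Y_i|^p\le2$. For $x>0$,
$$\mathbb P\Big(\max_j\Big|\sum_{i\le j}Y_i\Big|>x\Big)\le C_pNx^{-p}+6e^{-c_px^2/N}. \tag{6}$$
This is Nagaev (1979, Corollary 1.8) combined with Etemadi's inequality (Billingsley, 1995, Theorem 22.5).

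**Binomial tails.** There are absolute constants $c_0,C_0>0$ such that, for $j\ge1$ and $0\le x\le1/2$,
$$\mathbb P\big(\mathrm{Bin}(j,1/2)\le j(1/2-x)\big)\ge c_0e^{-C_0jx^2}. \tag{7}$$

## B Proof of the bound for $m$-dependent data

We keep the notation of Section 3 and first remove the trivial cases. If $\delta<N^{-3p}$, then $y=(N/\delta)^{1/p}\ge N^3$, so $T\ge y^{1/3}/(p\log y)\ge c_p$. If $N\le C_p$ or $\eta>1/(32p)$, then $\gamma/N\ge c_p$. In these cases Theorem 2 follows from $\Delta_S\le1$. We may therefore assume
$$\delta\ge N^{-3p},\qquad D\le k\le4p\log N,\qquad 2k\,e^{2k\eta}\le\sqrt N. \tag{8}$$

Define
$$V_I=\sum_{i\in\partial I}\mathbb E\big[\pi_I[\ell_i^p]\,\big|\,\mathcal F_I\big],$$
and call $I$ *calm* if $V_I\le N$. This is an $\mathcal F_I$-measurable event, so it can be checked without looking at the boundary blocks. The empty set is always calm.

To bound the weights, use $\ell_i^2\le1+\ell_i^p$ on $\partial I$ and independence outside $I^+$. On the event that $I$ is calm, this gives
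$$\sum_{a\notin I}\mathbb E[\omega_{I,a}\mid\mathcal F_I]\le\frac{\eta^2(N+V_I)}{16A}\le\frac18 . \tag{9}$$

We need two lemmas. The first says that each enlargement that fails to be calm costs a factor $\sqrt N$ in the partition function, on average. The second limits how far the partition function can fall.

**Lemma 8 (cost of one step).** *If $I$ is a union of at most $k$ intervals, then*
$$\mathbb E\big[W_{I^+}\mathbf 1\{I^+\text{ is not calm}\}\,\big|\,\mathcal F_I\big]\le N^{-1/2}\,W_I .$$

**Lemma 9 (budget).** *Let $M_I$ be the maximum of $-\pi_I[X_J]$ over intervals $J\subseteq[N]\setminus I$, including the empty one. For $s\ge0$ put*
$$x_s=C_p\Big(\sqrt{ND}+\big(2^{-s}Ne^D\big)^{1/p}\Big),$$
*with $C_p$ large enough. On the event that $I$ is calm, $\mathbb P(M_I>x_s\mid\mathcal F_I)\le2^se^{-D}$.*

Both are proved in Appendix B.1.

*Proof of Theorem 2.* Define the deterministic numbers
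$$l_s=\left\lceil\frac{2\big((2s+1)\eta x_s+D\big)}{\log N}\right\rceil,\qquad b_0=0,\qquad b_{s+1}=b_s+1+2(s+1)l_s,$$
and let $\mathcal E=\mathcal E_{b_k}$. Let $\mathcal I_s$ consist of the sets of size at most $b_s$ that are unions of at most $s$ intervals. Let $r_s\in[0,1]$ be the least number such that, for every $I\in\mathcal I_s$,
$$\mathbb P(\mathcal E\mid\mathcal F_I)\le r_s\quad\text{on the event that $I$ is calm.}$$
Then $r_0=\mathbb P(\mathcal E)$. Fix $s<k$ and $I\in\mathcal I_s$, and work on the event that $I$ is calm.

**Enlarging the set.** For $a\notin I$, define the deterministic sets
$$I_{a,0}=I\cup\{a\},\qquad I_{a,l+1}=(I_{a,l})^+ .$$
Each is a union of at most $s+1$ intervals, and $I_{a,l}\in\mathcal I_{s+1}$ for $l\le l_s$. Let $\tau_a$ be the first $l\ge1$ for which $I_{a,l}$ is calm. The event $\{\tau_a=l\}$ belongs to $\mathcal F_{I_{a,l}}$. Lemma 7 gives the pointwise inequality
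$$\begin{aligned}
\mathbf 1_{\mathcal E}\le{}&\mathbf 1_{\mathcal B_I}+\mathbf 1\{M_I>x_s\}+\sum_{a\notin I}\omega_{I,a}\mathbf 1\{\tau_a>l_s,\ M_I\le x_s\}\\
&+\sum_{a\notin I}\sum_{l=1}^{l_s}\omega_{I,a}\mathbf 1\{\tau_a=l\}\mathbf 1_{\mathcal E}.
\end{aligned} \tag{10}$$
We take expectations given $\mathcal F_I$. By Lemmas 7 and 9, the first two terms contribute at most $(3+2^s)e^{-D}$.

**Long cascades.** Iterating Lemma 8 gives
$$\mathbb E\big[W_{I_{a,l}}\mathbf 1\{\tau_a>l\}\,\big|\,\mathcal F_{I_{a,0}}\big]\le N^{-l/2}W_{I_{a,0}}\le e\,N^{-l/2}W_I .$$
The set $I_{a,l}\setminus I$ is a disjoint union of at most $2s+1$ intervals. On $\{M_I\le x_s\}$, inequality (5) therefore gives $W_{I_{a,l}}\ge e^{-(2s+1)\eta x_s}W_I$. By the choice of $l_s$,
$$\mathbb P\big(\tau_a>l_s,\ M_I\le x_s\,\big|\,\mathcal F_{I_{a,0}}\big)\le e^{1+(2s+1)\eta x_s}N^{-l_s/2}\le e^{1-D}.$$
The weight $\omega_{I,a}$ is $\mathcal F_{I_{a,0}}$-measurable. By (9), the third term of (10) contributes at most $e^{1-D}/8\le e^{-D}$.

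**Short cascades.** On $\{\tau_a=l\}$ with $l\le l_s$, the set $I_{a,l}\in\mathcal I_{s+1}$ is calm. Conditioning first on $\mathcal F_{I_{a,l}}$ gives
$$\mathbb E\big[\omega_{I,a}\mathbf 1\{\tau_a=l\}\mathbf 1_{\mathcal E}\,\big|\,\mathcal F_I\big]\le r_{s+1}\,\mathbb E\big[\omega_{I,a}\mathbf 1\{\tau_a=l\}\,\big|\,\mathcal F_I\big].$$
Sum over $l$ and $a$ and use (9). The last term of (10) contributes at most $r_{s+1}/8$.

**Solving the recursion.** We have shown that $r_s\le(4+2^s)e^{-D}+r_{s+1}/8$. Therefore
$$\mathbb P(\mathcal E)\le\Big(\frac{32}7+\frac43\Big)e^{-D}+8^{-k}\le7e^{-D}=\delta .$$
It remains to bound $b_k$. Using $\sum_s(s+1)^22^{-s/p}\le C_p$ and (8),
$$b_k\le C_p\left(k^2+k^3\eta\sqrt{ND}+\frac{\eta(N/\delta)^{1/p}}{\log N}\right)\le C_p\big(\sqrt N+\gamma+NT\big).$$
The last step uses $k,D\le4p\log N$, $\eta\le2\gamma/N$ and $\log(N/\delta)\le(3p+1)\log N$. Outside $\mathcal E$, inequality (2) holds with $2b_k/N$ added, which proves the theorem. ∎

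### B.1 Proofs of the lemmas

*Proof of Lemma 8.* The indicator is at most $V_{I^+}/N$. Since $X_{\partial I}\le2k$,
$$W_{I^+}V_{I^+}=\sum_{i\in\partial(I^+)}\mathbb E\big[\pi[e^{\eta X_{I^+}}\ell_i^p]\,\big|\,\mathcal F_{I^+}\big]\le e^{2k\eta}\sum_{i\in\partial(I^+)}\mathbb E\big[\pi[e^{\eta X_I}\ell_i^p]\,\big|\,\mathcal F_{I^+}\big].$$
The sum has at most $2k$ terms. Each block $i\in\partial(I^+)$ is independent of $\mathcal F_I$, so each term in the last sum has expectation at most $W_I$ given $\mathcal F_I$. The claim follows from the last inequality in (8). ∎

*Proof of Lemma 9.* Let $x>0$. For boundary blocks, use $-\pi_I[X_i]\le\pi_I[\ell_i]$ and
$$\mathbb P\Big(\max_{i\in\partial I}\pi_I[\ell_i]>x/6\,\Big|\,\mathcal F_I\Big)\le6^pV_Ix^{-p}\le6^pNx^{-p}.$$
For $i\notin I^+$ put $Y_i=\pi_I[X_i]$. Given $\mathcal F_I$, these variables are centred, with second moment at most 1. Their $p$-th absolute moment is at most 2, because $|X_i|^p\le\ell_i^p+1$. Those with odd indices are conditionally independent, as are those with even indices. Apply (6) at level $x/6$ to each of these two sequences.

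An interval $J\subseteq[N]\setminus I$ can meet $\partial I$ only at its two endpoints. The sum over the rest of $J$ is a difference of two odd partial sums plus a difference of two even partial sums. Hence
$$\mathbb P(M_I>x\mid\mathcal F_I)\le C_pNx^{-p}+12e^{-c_px^2/N}.$$
Since $D\ge1$, the right side is at most $2^se^{-D}$ at $x=x_s$, once the constant in $x_s$ is large enough. ∎

## C Proof of the lower bounds

### C.1 The cascade

*Proof of Theorem 3(i).* Take $\delta_0\le1/400$, and set
$$d=\Big\lfloor\frac n{20\delta}\Big\rfloor,\qquad q=\frac1d,\qquad\beta=\tfrac12(2q)^{-1/p},\qquad\eta=\frac\gamma n,\qquad K=\eta\beta .$$
Then $20\delta\le nq\le\min\{40\delta,1/20\}$. It follows that $\beta\ge(n/\delta)^{1/p}/18$ and $K/\log d\ge nT/18$. Let
$$w=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\frac K{5\log d}\Big\rfloor\Big\}.$$
Since $nT\ge90$, we have $w\ge1$ and $w\ge n\min\{1,T\}/180$. Also $e^{-K}\le q^{5w}\le q^{2w+3}$.

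**The learning problem.** Let $R=10n^2$. Each $U_i$ has four independent components:

- an input $x_i$, uniform on $[R]$;
- a label $y_i$, uniform on $[d]$;
- a *start* flag, raised with probability $q$;
- a *stop* flag, raised with probability $1/w$.

The hypotheses are all maps $h:[R]\to[d]$, and $\mu$ is uniform. Say that $h$ *fits* $u$ if it maps the input of $u$ to its label. Say that $u$ *arms* $h$ if $u$ has a start flag, or if $h$ fits $u$ and $u$ has no stop flag. Define
$$\ell(h,(u,u'))=\Big(\tfrac12+\beta\,\mathbf 1\{u\text{ arms }h\}\Big)\,\mathbf 1\{h\text{ does not fit }u'\}.$$
A fixed $h$ is armed with probability at most $2q$. So the $L^p$ norm of its loss is at most $\frac12+\beta(2q)^{1/p}=1$, and (3) holds. Moreover $L(h)\ge(1-q)/2$.

**The bad samples.** Let $\mathcal G$ be the event that:

- $x_0,\dots,x_n$ are distinct;
- exactly one start flag is raised, at an index $a\le n/2$;
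- the first stop flag after $a$ is at an index $a+j$ with $w\le j\le2w$.

Note that $a+2w\le n$. Given $a$, the last condition has probability
$$(1-1/w)^{w-1}-(1-1/w)^{2w}\ge e^{-1}-e^{-2}>0.23 .$$
Hence $\mathbb P(\mathcal G)\ge0.9\cdot\frac n2q(1-q)^n\cdot0.23>nq/20\ge\delta$.

**The prior on a bad sample.** Fix a sample in $\mathcal G$. Under $\mu$, the indicators $\sigma_i=\mathbf 1\{h\text{ fits }U_i\}$, $0\le i\le n$, are independent Bernoulli$(q)$ variables. Let $\Sigma=\sum_{i=1}^n\sigma_i$. Let $v(h)$ count the observations on which $h$ pays the penalty $\beta$. Then
$$n\hat L_S=\frac n2-\frac\Sigma2+\beta v,\qquad Q^0_S(dh)\propto e^{\eta\Sigma/2-Kv}\mu(dh).$$
A hypothesis that fits exactly $U_{a+1},\dots,U_{a+j}$ has $v=0$. So the normalizing constant is at least $q^{2w}(1-q)^n$. We also have $ve^{-Kv}\le e^{-K}$, since $K\ge1$ and $v$ is an integer, and $\mu[e^{\eta\Sigma/2}]\le e^{nq}$, since $\eta\le1$. Thus
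$$Q_S^0[v]\le\frac{e^{-K}e^{nq}}{q^{2w}(1-q)^n}\le2q^3 .$$

If $v(h)=0$, the start flag forces $h$ to fit $U_{a+1}$. Each fit then forces the next, up to $U_{a+j}$. Therefore $\Sigma\ge w(1-v)$ for every $h$. Using $\beta+w/2\le d$, we conclude that
$$n\,Q^0_S[\Delta_S]\ge\frac w2-\frac{nq}2-\Big(\beta+\frac w2\Big)Q^0_S[v]\ge\frac w2-\frac1{40}-2q^2\ge\frac w4 .$$
Finally, $w/(4n)\ge\min\{1,T\}/720$. ∎

### C.2 The remaining terms

*Proof of Theorem 3(ii).* It suffices to realize each term separately, capped at 1.

A single hypothesis whose losses are independent fair bits gives the term $\sqrt{\log(1/\delta)/n}$, by (7), provided $\delta_0$ is small enough. This also covers $T$ when $T<90/n$. Part (i) covers it otherwise.

For $\gamma/n$ and $\sqrt{\kappa/n}$, let the $Z_i$ be independent and uniform on $[R]$, with $R=10n^2$. Let $\mu$ be uniform on $\{0,1\}^{R}$, and let $\ell(h,z)=h(z)$. Put $\eta=\gamma/n$ and $t=\min\{1,\sqrt{\kappa/n}\}$.

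The $Z_i$ are distinct with probability at least $0.9$. On that event let $Q_S$ be the Gibbs distribution with parameter $\gamma+nt$, and otherwise let $Q_S=Q_S^0$. On distinct samples, the bits $h(Z_i)$ are independent under $Q_S$ with mean $1/(1+e^{\eta+t})$, and the other bits are fair. Hence $\mathrm{KL}_S\le nt^2/8\le\kappa$, and
$$Q_S[\Delta_S]=\frac12\Big(1-\frac nR\Big)\tanh\frac{\eta+t}2\ge c(\eta+t).\qquad∎$$

### C.3 The exponential moment

*Proof of Corollary 4.* (i) Apply Theorem 1 to $Q_S\propto e^{\sqrt n\Delta_S}Q^0_S$. With probability at least $1-\delta$,
$$\log Q_S^0[e^{\sqrt n\Delta_S}]=\sqrt n\,Q_S[\Delta_S]-\mathrm{KL}_S\le\frac{C^2}4+\frac{C\gamma}{\sqrt n}+C\sqrt{\log(1/\delta)} .$$
Exponentiate and integrate this quantile bound over $\delta$.

(ii) Use Theorem 3(i) at level $n^{-3p}$, where $T\ge1$ once $n\ge C_p$. With $g=1/720$, we get $Q^0_S[\Delta_S]\ge g$ with probability at least $n^{-3p}$. For $F(x,y)=\phi(x-y)$ with $\phi$ convex and nondecreasing, Jensen's inequality gives
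$$\log\xi\ge\phi(g)-3p\log n .$$
Take $\phi(x)=\sqrt n\,x$.

(iii) Since $Q_S^0\propto e^{\gamma\Delta_S}\pi$, we have $Q^0_S[\Delta_S]\ge\pi[\Delta_S]$, and the right side has mean zero. Jensen's inequality then gives $\xi\ge1$. Put $\theta=\log2/(3p\log n)\le1$. By convexity and the last display,
$$\phi(\theta g)\le\theta\phi(g)\le\theta\log\xi+\log2\le\log(\xi/\delta).$$
So a gap of $\theta g$ satisfies (1) for every $\delta\le1/2$. ∎

## D Proof of the bounds for martingale data

**Upper bound.** Use blocks of length one, so that $N=n$ and $\eta=\gamma/n$. Under (4), successive conditioning gives $\mathbb Ee^{tX_{[n]}(h)}\le e^{nt^2/2}$ for $t\ge0$. This is all that Lemma 6(i) needs when $I=\varnothing$.

The $X_i(h)$ are orthogonal, so $\mathbb E(\pi[X_{[n]}])^2\le n$. By (5) and Chebyshev's inequality, $\log(1/W_{[n]})\le\eta\sqrt{2n/\delta}$ with probability at least $1-\delta/2$. Substitute this in Lemma 6(i), with $D=\log(7/\delta)$.

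**Lower bound.** Put
$$j=\frac n2,\qquad q=\frac{4\delta}j,\qquad\beta=\frac1{4\sqrt q},\qquad B=\beta(1-4\delta),\qquad K=\eta B .$$
Then $K\asymp\gamma/\sqrt{n\delta}$, and we must produce a gap of order $\min\{1,\sqrt{K/n}\}$. If $K$ is below an absolute constant, the fair-bit example of Appendix C.2 suffices. So assume $K$ is large.

Let $\mu$ be uniform on $\{0,1\}^j$, and let $y_1,\dots,y_j$ be independent fair bits. Write $\mathrm{dist}(h,y)$ for the Hamming distance, and define
$$x=\min\Big\{\tfrac12,\sqrt{K/(4C_0j)}\Big\},\qquad G=\{h:\mathrm{dist}(h,y)\le j(1/2-x)\}.$$
By (7), $\mu(G)\ge c_0e^{-K/4}\ge e^{-K/2}$.

For $i\le j$, observation $i$ is $(i,y_i)$, with loss $\frac12\mathbf 1\{h_i\ne y_i\}$. For $i>j$, observation $i$ consists of $y$ and a fresh Bernoulli$(q)$ flag $f_i$, with loss
$$\tfrac14+\beta(f_i-q)\mathbf 1\{h\notin G\}.$$
All losses are nonnegative, with conditional mean $1/4$ and conditional second moment at most $1/8$. So (4) holds.

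With probability at least $4\delta(1-4\delta)>\delta$, exactly one flag is raised. On that event,
$$n\Delta_S(h)=\tfrac12\big(j/2-\mathrm{dist}(h,y)\big)-B\,\mathbf 1\{h\notin G\}.$$
The first term is at least $jx/2$ on $G$ and smaller outside $G$. Hence $dQ^0_S/d\mu\le e^{-K}/\mu(G)\le e^{-K/2}$ outside $G$. We also have $\mu[\,|j/2-\mathrm{dist}(\cdot,y)|\,]\le\sqrt n$, and $B\le K\sqrt n$ because $\gamma\ge\sqrt n$. Therefore
$$n\,Q^0_S[\Delta_S]\ge(1-e^{-K/2})\frac{jx}2-e^{-K/2}(1+K)\sqrt n .$$
Since $jx\ge c\sqrt n$, the right side is at least $jx/4$ for large $K$. The gap is thus at least $x/8\ge c\min\{1,\sqrt{K/n}\}$, which completes the proof of Theorem 5. ∎
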